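# The Price of Treating Equals Equally in Fair Active Ranking

Claude

*Autonomous unpublished manuscript*

## Abstract

A probably approximately correct and fair (PACF) ranker, as defined by Gorantla and Ahmadian (2024), uses noisy pairwise comparisons to order $n$ items so that a norm $N$ of the item errors is below $\epsilon$ with probability at least $1-\delta$. Access to group labels can cut the number of comparisons by an unbounded factor. We ask whether this saving is possible without discriminating between equally good items.

Call a ranker $(\beta,b)$-*impartial* if an item that is better than another by at least $b\ge0$ is placed above it with probability at least $\beta$. For every monotone norm, for $\beta\ge100\delta$ and for small enough $\epsilon$, we show that the price of impartiality is
$$V=n\,\min\Big\{\frac{\Psi(\beta)}{\epsilon^2},\frac{\beta}{b^2}\Big\}\ln\frac{n\beta}{\delta}.$$
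Here $\Psi(\beta)$ is the least expected squared norm of the indicator of a random set that contains each item with probability $\beta$. Every impartial ranker needs $\Omega(V)$ comparisons. Conversely, $O(V)$ additional comparisons make any ranker impartial while at most doubling $\epsilon$ and $\delta$. It follows that group labels save only a constant factor for a ranker that treats equals equally.

## 1 Introduction

Gorantla and Ahmadian (2024) measure the quality of a ranking by a cascaded norm: item errors are combined in $\ell_p$ within each group and in a weighted $\ell_q$ across groups. They distinguish `group-aware` rankers, which see the group labels, from `group-blind` rankers, which do not. In their experiments the labels reduce the number of comparisons considerably.

The error in this model is one-sided. When two items are inverted, only the better one is charged, at a rate that depends on its group. A ranker that is unsure about a pair can therefore skip further comparisons and side with the item whose error is more expensive. The objective allows this, even if one group then loses almost every tie.

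We show that this behaviour is unavoidable: any large saving from the labels is paid for by unequal treatment of equals. We also find the rate of exchange. Our contributions are the following.

1. We define $(\beta,b)$-impartial rankers (Definition 2) and prove that they need $\Omega(V)$ comparisons (Theorem 6). The bound holds for all monotone norms and all adaptive rankers, with an absolute constant.
2. We give a black-box procedure that makes any PACF ranker impartial with $O(V)$ more comparisons (Theorem 7). The dependence on $n,N,\epsilon,\delta,\beta$ and $b$ matches the lower bound, including the logarithm.
3. We evaluate $V$ for cascaded norms (Proposition 5). For constant $\beta$ and $b=0$, a `group-blind` ranker is optimal up to a constant (Corollary 8). For a fixed number of groups we obtain the trade-off in closed form (Corollary 9), and its exponent in $\beta$ changes at $p=2$. For two groups we identify which group loses (Corollary 10).

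Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 states the results and Section 5 works out two examples. Complete proofs are in the appendices.

## 2 Related Works

**Active ranking from pairwise comparisons.** For the $\ell_\infty$ error under Plackett–Luce feedback, the sample complexity is $\Theta(n\epsilon^{-2}\ln(n/\delta))$ (Ren et al., 2018; Saha and Gopalan, 2019). The closest work to ours is Gorantla and Ahmadian (2024), whose model we use. Their lower bounds concern symmetric rankers that either see no labels or never compare items from different groups. Their objective places no constraint on how ties between groups are resolved. We borrow estimation against a pivot from Saha and Gopalan (2019). The use of disjoint failure events to gain a factor $\ln n$ goes back to Kalyanakrishnan et al. (2012).

**Fairness between individuals.** Impartiality is a weak, pairwise relative of individual fairness (Dwork et al., 2012) and meritocratic fairness (Joseph et al., 2016; Kearns et al., 2017). Narasimhan et al. (2020) train rankers under pairwise constraints, and Singh et al. (2021) rank fairly given a distribution over merits. Russo and Vannella (2024) bound the sample cost of fairness in best-arm identification, with constraints on sampling rates. Our constraint is on the output.

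**Statistical discrimination.** It is classical that groups measured with unequal precision receive unequal treatment (Phelps, 1972; Aigner and Cain, 1977). Cohen et al. (2019) and Emelianov et al. (2020) study algorithmic versions. When information is costly, a decision maker may choose such an asymmetry (Echenique and Li, 2023). In our setting the oracle treats all groups alike, and the incentive to discriminate comes from the fairness objective itself. To our knowledge, the resulting trade-off with sample complexity has not been studied.

## 3 Preliminaries

**Notation.** The items are $[n]$ with $n\ge2$. We write $j\succ i$ if $j$ is ranked above $i$. Constants in $O,\Omega$ and $\asymp$ are absolute unless a subscript shows a dependence. We set $1/0=\infty$ and $x_+=\max\{x,0\}$.

**Feedback oracle.** The items have unknown scores $\theta\in(0,1]^n$. A comparison of distinct items $i,j$ is won by $i$ with probability $\theta_i/(\theta_i+\theta_j)$, independently of the past. A ranker chooses comparisons adaptively, may randomize, and stops almost surely after $\tau$ comparisons. Its sample complexity is $\sup_\theta\mathbf E_\theta\tau$.

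**Ranking performance.** The error of item $i$ in a ranking $\sigma$ is
$$d_i(\sigma)=\max\big(\{0\}\cup\{\theta_i-\theta_j: j\succ i\}\big).$$
Let $N$ be a *monotone* norm on $\mathbb R^n$, meaning that $0\le x\le y$ implies $N(x)\le N(y)$. For a set $S$, write $N(S)$ for the norm of its indicator. The main example is the cascaded norm. Given a partition into groups $G_1,\dots,G_\gamma$ of sizes $n_h$, weights $w_h>0$ and $p,q\in[1,\infty)$, it is
$$N(d)=\Big(\sum_h w_h\Big(\sum_{i\in G_h}|d_i|^p\Big)^{q/p}\Big)^{1/q}.$$
For this norm we put $A_h=N(G_h)=w_h^{1/q}n_h^{1/p}$, so that $N([n])=\|A\|_q$.

**Definition 1 (PACF ranker; Gorantla and Ahmadian, 2024).** A ranker is $(\epsilon,\delta)$-PACF if $\Pr_\theta[N(d(\sigma))<\epsilon]\ge1-\delta$ for every $\theta$.

Consider two groups with $A_2\gg A_1$. Suppose that all of $G_1$ has score $1$ and all of $G_2$ has score $1-\Delta$. Ranking $G_2$ first is acceptable whenever $\Delta<\epsilon/A_1$. With the roles exchanged, the same mistake is acceptable only when $\Delta<\epsilon/A_2$. So there is a wide range of gaps in which $G_2$ may win regardless of merit. The next definition limits this.

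**Definition 2 (Impartial ranker).** Let $\beta\in(0,1/2]$ and $b\in[0,1/4]$. A ranker is $(\beta,b)$-impartial if, for all $\theta$ and all $i\ne j$,
$$\theta_j\ge\theta_i+b\quad\Longrightarrow\quad\Pr\nolimits_\theta[j\succ i]\ge\beta .$$

The strongest case, $(1/2,0)$, gives equal items equal chances. A smaller $\beta$ permits biased tie-breaking, and a positive $b$ permits a handicap of that size. Let $T_0(\epsilon,\delta)$ be the infimum of the sample complexity over $(\epsilon,\delta)$-PACF rankers. Let $T_{\beta,b}(\epsilon,\delta)$ be the infimum over those that are also $(\beta,b)$-impartial. In both cases the ranker knows $N$, and hence the labels.

**The profile of a norm.** The price of impartiality depends on $N$ through one function.

**Definition 3 (Profile).** A *$\beta$-cover* of $W\subseteq[n]$ is a random set $S\subseteq W$ with $\Pr[i\in S]\ge\beta$ for all $i\in W$. It is *exact* if equality holds for all $i\in W$. Define
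$$\Psi_W(\beta)=\min\{\mathbf E\,N(S)^2: S\text{ is a }\beta\text{-cover of }W\},\qquad \Psi=\Psi_{[n]}.$$

Any cover can be thinned to an exact one by deleting elements independently. Hence the minimum is attained by an exact cover. The next two statements are proved in Appendix A.

**Lemma 4.** For $0<\alpha\le\beta\le1$,
$$\beta^2N(W)^2\le\Psi_W(\beta)\le\beta N(W)^2\qquad\text{and}\qquad\Psi_W(\beta)\le9(\beta/\alpha)^2\,\Psi_W(\alpha).$$

**Proposition 5 (Profile of a cascaded norm).** In (b) and (c), assume $\beta n_h\ge1$ for all $h$.

(a) If $p,q\ge2$, then $\Psi(\beta)=\beta\|A\|_q^2$.

(b) If $p\le\min\{q,2\}$, then $\Psi(\beta)\asymp\beta^{2/p}\|A\|_q^2$.

(c) If $q\le\min\{p,2\}$, then $\Psi(\beta)\asymp\min_{y\in[\beta,1]^\gamma}H(y)$, where
$$H(y)=\beta\sum_hA_h^2y_h^{2/p-1}+\Big(\beta\sum_hA_h^qy_h^{q/p-1}\Big)^{2/q}.$$

(d) For all $p,q$ and all group sizes, $\Psi(\beta)\asymp_\gamma\beta\sum_hA_h^2\max\{\beta,1/n_h\}^{(2/p-1)_+}$.

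We study two questions.

1. *How many comparisons does impartiality cost?*
2. *How much can group labels save for an impartial ranker?*

## 4 Theoretical Results

Put
$$\kappa_W=\min\Big\{\frac{\Psi_W(\beta)}{\epsilon^2},\frac\beta{b^2}\Big\},\qquad V=n\,\kappa_{[n]}\ln\frac{n\beta}{\delta}.$$
We say that $W$ is *non-degenerate* if
$$\min_{i\in W}N(\{i\})\ge2\epsilon\qquad\text{or}\qquad\kappa_W\ge2^{16}.\tag{1}$$
In Theorems 6 and 7 and Corollaries 8 and 9, we assume that $100\delta\le\beta\le1/2$, that $0\le b\le1/4$, and that $[n]$ is non-degenerate.

**Theorem 6 (Lower bound).** For every monotone norm, $T_{\beta,b}(\epsilon,\delta)=\Omega\big(T_0(\epsilon,\delta)+V\big)$.

*Proof Sketch.* Suppose that item $j$ is placed above a set $S$ of items with nearly its score. This is safe only if the ranker has ruled out that $j$ is worse than them by $\epsilon/N(S)$. Doing so takes about $\min\{N(S)/\epsilon,1/b\}^2$ comparisons of $j$, times a logarithm. Impartiality forces the random set $S$ to contain each other item with probability $\Omega(\beta)$, which brings in $\Psi$.

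The difficulty is that $S$ is chosen after the data are seen, so no single alternative instance will do. We use a prior with alternatives at all relevant scales. We bound all their likelihood ratios by one random variable, whose mean is at most a constant times the expected number of comparisons of $j$. This avoids losing a factor equal to the number of scales. The full proof is in Appendix B.1. ∎

**Theorem 7 (Upper bound).** For every monotone norm, Algorithm 1 turns any $(\epsilon/2,\delta/2)$-PACF ranker into a $(\beta,b)$-impartial $(\epsilon,\delta)$-PACF ranker, using $O(V)$ additional comparisons in expectation. Hence
$$T_{\beta,b}(\epsilon,\delta)\le T_0(\epsilon/2,\delta/2)+O(V).$$

*Proof Sketch.* We draw a set from an optimal cover and estimate all scores to accuracy $t$, which is inversely proportional to the norm of that set. A random half $S$ of the set then concedes all close contests. Repair arranges this so that items of $S$ have error at most $6t$ and no other item's error increases. The full proof is in Appendix B.2. ∎

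> **Algorithm 1: Making a ranker $\mathcal A$ impartial**
>
> 1. Run $\mathcal A$ to get $\sigma$. Set $\alpha=\min\{1,8\beta\}$ and $\eta=\delta/(2n\alpha)$.
> 2. **If** $\beta/b^2<\Psi(\beta)/\epsilon^2$: with probability $1-\alpha$, return $\sigma$. Otherwise set $t=b/5$ and $S=\emptyset$.
> 3. **Else:** draw $R$ from an optimal exact $\alpha$-cover of $[n]$. If $R=\emptyset$, return $\sigma$. Set $t=\epsilon/(12N(R))$. If $\alpha=1$, set $S=[n]$. Otherwise put each element of $R$ in $S$ independently with probability $1/2$.
> 4. Compute $x=\text{Estimate}(t,\eta)$ (Lemma 12) and return $\text{Repair}(\sigma,x,S,t)$.
>
> **Repair**$(\sigma,x,S,t)$
>
> - For $j\notin S$, let $a(j)$ be the item ranked highest by $\sigma$ in $\{j\}\cup\{k\notin S:x_k<x_j-2t\}$.
> - Order $[n]\setminus S$ by the position of $a(j)$ in $\sigma$, breaking ties by decreasing $x_j$.
> - Insert each $i\in S$ just after the last $j\notin S$ with $x_j\ge x_i-2t$, or at the top if there is none. Order items inserted in the same place by decreasing $x_i$, breaking ties uniformly at random.

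The following consequences are proved in Appendix B.3. Let
$$B=\frac{n\,N([n])^2}{\epsilon^2}\ln\frac n\delta .$$

**Corollary 8 (Labels do not help an impartial ranker).** For every monotone norm, $T_{\beta,0}(\epsilon,\delta)\asymp_\beta B$. The upper bound is attained by a $(1/2,0)$-impartial ranker that uses nothing about $N$ except the number $N([n])$. In particular, that ranker is `group-blind`.

**Corollary 9 (The trade-off in closed form).** For a cascaded norm with $n_h\ge2$ and $w_h^{1/q}\ge2\epsilon$ for all $h$,
$$T_{\beta,b}(\epsilon,\delta)\asymp_\gamma\sum_h\frac{n_hA_h^2}{\epsilon^2}\ln\frac{n_h}\delta+n\beta\min\Big\{\sum_h\frac{A_h^2}{\epsilon^2}\max\Big\{\beta,\frac1{n_h}\Big\}^{(2/p-1)_+},\ \frac1{b^2}\Big\}\ln\frac{n\beta}\delta .$$
The first sum is the order of $T_0(\epsilon,\delta)$.

For $b=0$ and groups of size at least $1/\beta$, the second term is thus $\beta^{\max\{1,2/p\}}B$ up to factors depending on $\gamma$.

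**Corollary 10 (Who pays for the saving).** Take a cascaded norm with two groups, where $n_1\ge\max\{2,n_2\}$, $A_2\ge A_1$ and $w_2^{1/q}\ge2\epsilon$. For each $b\in[0,1/4]$ there is a distribution $\mu$ on $[1/4,1]$, with atoms at $1$ and $1-b$, that has the following property. Draw all scores independently from $\mu$, and draw $j\in G_1$ and $i\in G_2$ uniformly. Then every $(\epsilon,\delta)$-PACF ranker with sample complexity at most $B/s$, where $s\ge1$, satisfies
$$\Pr[j\succ i\mid\theta_j=1,\ \theta_i=1-b]=O\Big(s^{-\min\{1,p/2\}}+\frac{(bA_2/\epsilon)^2}{s}+\sqrt\delta\Big).$$

The two groups here have the same score distribution. Yet as $s\to\infty$ and $\delta\to0$, the majority item loses with probability tending to one. This remains true when it is strictly better, by any margin $b=o(\sqrt s\,\epsilon/A_2)$.

**Addressing the merging term.** The `group-aware` upper bound of Gorantla and Ahmadian has two terms, one for sorting within groups and one for merging the groups. They express the belief that this bound is optimal. For fixed $\gamma\ge2$, their merging term has order $n\epsilon^{-2}\max_hA_h^2\ln(n/\delta)\asymp_\gamma B$. By Corollary 9, the PACF guarantee alone does not require it. By Corollary 8, it is the optimal order once equals must be treated equally.

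**Addressing the assumptions.** Some lower bound on $\beta/\delta$ is necessary. If $\beta\le\delta/4$, a ranker can output a uniformly random order with probability $\delta/2$, so $T_{\beta,b}(\epsilon,\delta)\le T_0(\epsilon,\delta/2)$. We do not determine the price in the window $\delta/4<\beta<100\delta$. If (1) fails, the proof of Theorem 7 bounds the additional cost by $O(n\ln(n\beta/\delta))$. Finally, Theorems 6 and 7 evaluate $T_0$ at parameters that differ by a factor of two. We show that this affects only constants in the settings of Corollaries 8 and 9, and do not claim it for every norm.

## 5 Examples

We apply Corollary 9 with $b=0$ to two groups, where the minority $G_2$ has size $2\le m\le n/2$ and $\epsilon\le1/(2n)$.

**1) A linear trade-off.** Let $p=2$, $q=1$ and $w_h=1/n_h$. Then $A_h=n_h^{-1/2}$ and
$$T_{\beta,0}\asymp\frac1{\epsilon^2}\Big(\ln\frac n\delta+\frac{\beta n}{m}\ln\frac{n\beta}\delta\Big).$$
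Without impartiality the labels save a factor of order $n/m$. For $\beta\ge\max\{m/n,\sqrt\delta\}$, the saving is only of order $1/\beta$.

**2) A quadratic trade-off.** Let $p=q=1$, $w_1=1/n_1$, $w_2=1$ and $m=\lceil n^{1/3}\rceil$. Then
$$T_{\beta,0}\asymp\frac n{\epsilon^2}\,(1+\beta^2m^2)\ln\frac n\delta .$$
Here partial impartiality is cheaper. A randomly chosen $\Theta(\beta)$ fraction of the minority concedes its close contests, and the $\ell_1$ norm lets those few items absorb larger errors.

## 6 Conclusion

We determined the price of impartiality in PACF ranking for every monotone norm. Group labels give a large saving only to rankers that treat equally good items unequally, and the profile $\Psi$ sets the rate of exchange.

Our guarantee is in probability over a run, and our cost is an expectation. It would be interesting to find the trade-off under a hard budget, or when a $\beta$ fraction of ties must go each way in the single ranking that is output.

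## References

- Aigner, D. and Cain, G. (1977). Statistical theories of discrimination in labor markets. *ILR Review*.
- Cohen, L., Lipton, Z. and Mansour, Y. (2019). Efficient candidate screening under multiple tests and implications for fairness. arXiv:1905.11361.
- Dwork, C., Hardt, M., Pitassi, T., Reingold, O. and Zemel, R. (2012). Fairness through awareness. *ITCS*.
- Echenique, F. and Li, A. (2023). Rationally inattentive statistical discrimination: Arrow meets Phelps. arXiv:2212.08219.
- Emelianov, V., Gast, N., Gummadi, K. and Loiseau, P. (2020). On fair selection in the presence of implicit variance. arXiv:2006.13699.
- Gorantla, S. and Ahmadian, S. (2024). Fair active ranking from pairwise preferences. arXiv:2402.03252.
- Joseph, M., Kearns, M., Morgenstern, J. and Roth, A. (2016). Fairness in learning: classic and contextual bandits. *NeurIPS*.
- Kalyanakrishnan, S., Tewari, A., Auer, P. and Stone, P. (2012). PAC subset selection in stochastic multi-armed bandits. *ICML*.
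- Kearns, M., Roth, A. and Wu, Z. S. (2017). Meritocratic fairness for cross-population selection. *ICML*.
- Lawler, E. (1973). Optimal sequencing of a single machine subject to precedence constraints. *Management Science*.
- Narasimhan, H., Cotter, A., Gupta, M. and Wang, S. (2020). Pairwise fairness for ranking and regression. *AAAI*.
- Phelps, E. (1972). The statistical theory of racism and sexism. *American Economic Review*.
- Ren, W., Liu, J. and Shroff, N. (2018). PAC ranking from pairwise and listwise queries: lower bounds and upper bounds. arXiv:1806.02970.
- Russo, A. and Vannella, F. (2024). Fair best arm identification with fixed confidence. arXiv:2408.17313.
- Saha, A. and Gopalan, A. (2019). Active ranking with subset-wise preferences. *AISTATS*.
- Singh, A., Kempe, D. and Joachims, T. (2021). Fairness in ranking under uncertainty. *NeurIPS*.

## A Missing Proofs from Section 3

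**Proof of Lemma 4.** For a $\beta$-cover $S$, Jensen's inequality and monotonicity give $\mathbf EN(S)\ge\beta N(W)$. This proves the lower bound. Taking $S=W$ with probability $\beta$, and $S=\emptyset$ otherwise, proves the upper bound.

If $\beta>1/2$, these bounds give $\Psi_W(\beta)\le N(W)^2\le4(\beta/\alpha)^2\Psi_W(\alpha)$. If $\beta\le1/2$, take the union of $m=\lceil2\beta/\alpha\rceil\le3\beta/\alpha$ independent optimal $\alpha$-covers. It contains each element with probability at least $1-e^{-2\beta}\ge\beta$. By the triangle inequality, its expected squared norm is at most $m^2\Psi_W(\alpha)$. ∎

**Proof of Proposition 5.** For a $\beta$-cover $S$, let $\xi_h=|S\cap G_h|/n_h$. Then $\mathbf E\xi_h\ge\beta$ and $N(S)^q=\sum_hA_h^q\xi_h^{q/p}$.

*(a) and (b).* Let $r=\min\{p,q,2\}$. Then $N(S)^r=N'(S)$, where $N'$ is the cascaded norm with the same weights and exponents $p/r,q/r\ge1$. Two uses of Jensen's inequality give
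$$\mathbf EN(S)^2\ge(\mathbf EN'(S))^{2/r}\ge\beta^{2/r}\|A\|_q^2.$$
In (a), Lemma 4 gives the matching upper bound. In (b), choose $\lceil\beta n_h\rceil\le2\beta n_h$ items uniformly from each group. The squared norm is at most $4\beta^{2/p}\|A\|_q^2$.

*(c).* Put $\rho=2/q\in[1,2]$ and $X_h=A_h^q\xi_h^{q/p}$, so that $N(S)^2=(\sum_hX_h)^\rho$. Increasing each coordinate of $y$ by a factor of at most $2$ increases $H(y)$ by a factor of at most $2$.

For the upper bound, we may therefore round each $y_h$ up to a multiple of $1/n_h$. Independently for each $h$, with probability $\beta/y_h$ choose a uniform subset of $G_h$ of size $y_hn_h$, and otherwise choose nothing. This is a $\beta$-cover. Write $(\sum_kX_k)^\rho=\sum_hX_h(\sum_kX_k)^{\rho-1}$. Since $u\mapsto u^{\rho-1}$ is subadditive and concave, independence gives the Rosenthal-type bound
$$\mathbf E\Big(\sum_hX_h\Big)^\rho\le\sum_h\mathbf EX_h^\rho+\Big(\sum_h\mathbf EX_h\Big)^\rho=H(y).$$

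For the lower bound, take any $\beta$-cover and let $y_h$ be a median of the size-biased law of $\xi_h$. Then $\mathbf E[\xi_h;\xi_h\le y_h]$ and $\mathbf E[\xi_h;\xi_h\ge y_h]$ are both at least $\beta/2$. It follows that $y_h\ge\beta/2$. It also follows that $\mathbf E\xi_h^a\ge\frac\beta2y_h^{a-1}$ for every $a>0$, using the first quantity when $a\le1$ and the second when $a\ge1$. Hence
$$\mathbf E\Big(\sum_hX_h\Big)^\rho\ge\max\Big\{\sum_h\mathbf EX_h^\rho,\Big(\sum_h\mathbf EX_h\Big)^\rho\Big\}\ge\frac{H(y)}8 .$$
Replacing $y_h$ by $\max\{y_h,\beta\}$ loses at most another factor of $2$.

*(d).* Up to a factor $\gamma$, $N(S)^2$ equals $\sum_hA_h^2\xi_h^{2/p}$. So it suffices to minimize each $\mathbf E\xi_h^{2/p}$ separately. For $p\ge2$ the minimum is $\beta$, attained with $\xi_h\in\{0,1\}$.

For $p<2$, we have $\mathbf E\xi_h^{2/p}\ge\beta^{2/p}$ by convexity. We also have $\mathbf E\xi_h^{2/p}\ge\beta n_h^{1-2/p}$, because a nonzero $\xi_h$ is at least $1/n_h$. The construction in (c) with $y_h=\lceil\beta n_h\rceil/n_h\le2\max\{\beta,1/n_h\}$ attains the larger of these bounds within a factor of $2$. ∎

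## B Missing Proofs from Section 4

### B.1 Lower Bound

Fix a nonempty, non-degenerate set $W\subseteq[n]$. Let
$$f(S)=\min\{N(S)/\epsilon,\ 1/b\},\qquad F=f(W).$$
The function $f$ is monotone and subadditive. Both alternatives in (1) give $F\ge2$: the first because $1/b\ge4$, and the second because $\kappa_W\le\beta F^2$.

**Class of instances.** Put $\lambda_0=\max\{2,F/n^2\}$ and $\Lambda=\{\lambda_0,2\lambda_0,4\lambda_0,\dots\}\cap[0,F]$. Then $K=|\Lambda|$ satisfies $1\le K\le1+2\log_2n\le3\sqrt n$. Give each item an independent type as follows.

| Type | Probability | Score |
|---|---|---|
| high | $1/3$ | $1$ |
| middle | $1/3$ | $1-b$ |
| $\lambda$-low, for $\lambda\in\Lambda$ | $1/(3K)$ | $1-b-1/\lambda$ |

All scores lie in $[1/4,1]$. High and middle are distinct types even when $b=0$. In this subsection, $\Pr$ and $\mathbf E$ include the draw of the types.

**Lemma 11.** Let $100\delta\le\beta\le1/2$, and let $U\subseteq[n]$ have $|U|\ge\max\{2,n/2\}$. Suppose an $(\epsilon,\delta)$-PACF ranker satisfies
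$$\Pr[j\succ i\mid j\text{ high},\ i\text{ middle}]\ge\beta\qquad\text{for all }j\in U,\ i\in W\setminus\{j\}.$$
Then $\mathbf E\tau=\Omega\big(n\kappa_W\ln(n\beta/\delta)\big)$.

Theorem 6 follows by taking $U=W=[n]$ and noting that $T_{\beta,b}\ge T_0$.

**Proof.** We may assume $\mathbf E\tau<\infty$. Let $P_j$ be the law conditioned on $j$ being high, with expectation $\mathbf E_j$. Let $Q_{j,\lambda}$ be the law conditioned on $j$ being $\lambda$-low. We regard both as laws of the other items' types, the ranker's randomness and the transcript.

**Describing the event.** Let $S_j$ be the set of middle items of $W$ ranked below $j$. Call $j$ *misplaced* if it is $\lambda$-low and $f(S_j)\ge\lambda$. In that case every item of $S_j$ has error at least $1/\lambda$, so $N(d)\ge N(S_j)/\lambda\ge\epsilon$. Hence, conditionally on any assignment of types, a misplaced item exists with probability at most $\delta$. Define
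$$\mathcal E_{j,\lambda}=\{f(S_j)\ge\lambda\text{, and no item other than }j\text{ is misplaced}\}.$$
Item $j$ is not middle under $P_j$ or under $Q_{j,\lambda}$. So under both laws this is the same event, determined by the other types and the output.

Let $\delta_j=\max_\lambda Q_{j,\lambda}(\mathcal E_{j,\lambda})$, which is at most $\delta$. The events $\{j\text{ is }\lambda\text{-low}\}\cap\mathcal E_{j,\lambda}$ are disjoint over all pairs $(j,\lambda)$, because each says that $j$ is the only misplaced item and specifies its type. Their probabilities sum to at most $\delta$, so $\sum_j\delta_j\le3K\delta$. Put
$$\delta'=\delta\min\{1,24K/n\},\qquad J=\{j\in U:\delta_j\le\delta'\},\qquad L=\ln\frac{\beta}{12e\delta'}.$$
By Markov's inequality, $|U\setminus J|\le n/8\le|U|/4$. Thus $|J|\ge\max\{2,3n/8\}$.

Since $\beta\ge100\delta$, we have $L\ge1$. Moreover $L=\ln\frac\beta{12e\delta}+\big(\ln\frac n{24K}\big)_+$ and $K\le3\sqrt n$, so
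$$\ln(n\beta/\delta)\le2L+\ln(12e)+2\ln72\le15L.\tag{2}$$

**One change of measure for all scales.** Fix $j\in J$. Let $\tau_j$ count the comparisons involving $j$. Let $M_j$ be the number of these that $j$ wins, minus the sum of its winning probabilities computed with $\theta_j=1$. Under $P_j$, and given the types, this is a stopped martingale. Each comparison of $j$ contributes conditional variance at most $1/4$, so $\mathbf E_jM_j^2\le\mathbf E_j\tau_j/4$. Therefore $Y_j=4M_j^2+2\tau_j$ satisfies
$$\mathbf E_jY_j\le3\,\mathbf E_j\tau_j\le9\,\mathbf E\tau_j.\tag{3}$$

As a function of $u=\ln\theta_j$, the log-likelihood of the transcript has derivative $M_j$ at $u=0$. Its second derivative is at least $-\tau_j/4$ everywhere. Passing from $P_j$ to $Q_{j,\lambda}$ lowers $u$ by
$$\zeta=-\ln(1-b-1/\lambda)\le2(b+1/\lambda)\le4/\lambda,$$
where we used $b+1/\lambda\le3/4$ and $\lambda\le F\le1/b$. Taylor's theorem and the inequality $4x\le1+4x^2$ now give, for every $\lambda\in\Lambda$,
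$$\ln\frac{dP_j}{dQ_{j,\lambda}}\le\zeta M_j+\frac{\zeta^2\tau_j}8\le\frac{4|M_j|}\lambda+\frac{2\tau_j}{\lambda^2}\le1+\frac{Y_j}{\lambda^2}.$$
Hence $P_j(\mathcal E_{j,\lambda}\cap\{Y_j\le L\lambda^2\})\le e^{1+L}\delta'=\beta/12$. Some item is misplaced with $P_j$-probability at most $\delta\le\beta/12$. So
$$P_j(f(S_j)\ge\lambda)\le P_j(Y_j>L\lambda^2)+\beta/6\qquad\text{for all }\lambda\in\Lambda.\tag{4}$$

**Extracting a cover.** Let $g(S)=f(S)$ if $f(S)\ge\lambda_0$, and $g(S)=0$ otherwise. Let $X_j$ be $f(S_j)$ rounded down to $\Lambda\cup\{0\}$, so that $g(S_j)\le2X_j$.

Choose an event $\mathcal B_j$ of $P_j$-probability exactly $\beta/6$ on which $X_j$ takes its largest values, using extra randomness to split an atom if necessary. Off $\mathcal B_j$, put $X'_j=X_j$ and $R_j=S_j$. On $\mathcal B_j$, put $X_j'=0$ and $R_j=\emptyset$. By (4), for $\lambda\in\Lambda$,
$$P_j(X_j'\ge\lambda)=\big(P_j(X_j\ge\lambda)-\beta/6\big)_+\le P_j\big(\sqrt{Y_j/L}>\lambda\big).$$
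Since $X_j'$ takes values in $\Lambda\cup\{0\}$, it is stochastically dominated by $\sqrt{Y_j/L}$. With (3), this gives
$$\mathbf E_j\,g(R_j)^2\le36\,\mathbf E\tau_j/L .$$
The hypothesis of the lemma gives $P_j(i\in S_j)\ge\beta/3$ for $i\in W\setminus\{j\}$. Hence $P_j(i\in R_j)\ge\beta/6$.

Now choose $j\in J$ uniformly and draw $R$ from the law of $R_j$ under $P_j$. Because $|J|\ge2$, this is a $(\beta/12)$-cover of $W$. Thin it to an exact one, which cannot increase $g$. Since $\sum_j\tau_j=2\tau$ and $|J|\ge3n/8$,
$$\mathbf E\,g(R)^2\le\frac{192\,\mathbf E\tau}{nL}.\tag{5}$$

**Bounding the cost of the cover.** Let $D=\mathbf Ef(R)^2$. If the event $N(R)/\epsilon>1/b$ has probability at least $\beta/24$, then $D\ge\beta/(24b^2)$. Otherwise, emptying $R$ on that event leaves a $(\beta/24)$-cover, so $D\ge\Psi_W(\beta/24)/\epsilon^2$. By Lemma 4, in both cases
$$D\ge\kappa_W/5184.\tag{6}$$

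We claim that $D-\mathbf Eg(R)^2=\mathbf E[f(R)^2;f(R)<\lambda_0]$ is at most $D/2$.

- Suppose $\lambda_0=F/n^2$. By exactness $\Pr[R\ne\emptyset]\le n\beta/12$, so the difference is at most $\beta F^2/(12n^3)$. By subadditivity, some $i\in W$ has $f(\{i\})\ge F/n$, so $D\ge\beta F^2/(12n^2)$. The difference is therefore at most $D/n$.
- Suppose $\lambda_0=2$. Under the first alternative in (1), every nonempty subset of $W$ has $f\ge2$, and the difference is zero. Under the second, the difference is at most $4$, while $D\ge8$ by (6).

This proves the claim. By (5), $\mathbf E\tau\ge nLD/384$. Inequalities (2) and (6) finish the proof. ∎

### B.2 Upper Bound

The first lemma is the pivot method of Saha and Gopalan (2019), in the form that we need.

**Lemma 12.** Let $\eta,\eta_i\in(0,1/2]$ and $t>0$. With $O(n\ln(n/\eta))$ comparisons one can find an item $z$ such that, with probability at least $1-\eta/2$, the numbers $v_i=9\theta_i/(\theta_i+\theta_z)$ satisfy
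$$\theta_i\ge\theta_j\quad\Longrightarrow\quad v_i-v_j\ge\theta_i-\theta_j.\tag{7}$$
Given $z$, a further $O((1+t^{-2})\ln(1/\eta_i))$ comparisons give an estimate $x_i$ with $|x_i-v_i|\le t$, except with probability $\eta_i$.

**Proof.** Scan the items while keeping a champion. Estimate each challenger's probability of beating the champion to within $1/12$, with failure probability $\eta/(2n)$. Replace the champion if the estimate exceeds $7/12$. If all estimates are accurate, the champion's score never decreases, and a rejected challenger has at most twice the champion's score. So the final champion $z$ has $\theta_i\le2\theta_z$ for all $i$. Then (7) follows from $\theta_z\le1$ and
$$v_i-v_j=\frac{9\theta_z(\theta_i-\theta_j)}{(\theta_i+\theta_z)(\theta_j+\theta_z)}.$$
Let $x_i$ be $9$ times the winning frequency of $i$ in $\lceil\frac{81}{2t^2}\ln\frac2{\eta_i}\rceil$ fresh comparisons with $z$, using fair coins when $i=z$. Hoeffding's inequality gives the second claim. ∎

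The procedure Estimate$(t,\eta)$ does this for all items, with $\eta_i=\eta/(2n)$. It makes $O(n(1+t^{-2})\ln(n/\eta))$ comparisons. We say that it *succeeds* if (7) holds and $|x_i-v_i|\le t$ for all $i$. This has probability at least $1-\eta$.

The anchors $a(j)$ in Repair resemble the treatment of precedence constraints in minimax scheduling (Lawler, 1973).

**Lemma 13.** Suppose Estimate succeeds. For any ranking $\sigma$, the ranking $\sigma'=\text{Repair}(\sigma,x,S,t)$ has the following properties.

(i) $d_i(\sigma')\le d_i(\sigma)$ for $i\notin S$.

(ii) $d_i(\sigma')\le6t$ for $i\in S$.

(iii) If $i\in S$, $j\notin S$ and $\theta_j\ge\theta_i$, then $j\succ i$ in $\sigma'$.

(iv) If $i,j\notin S$ and $\theta_j>\theta_i+4t$, then $j\succ i$ in $\sigma'$.

**Proof.** Since $v_i$ is increasing in $\theta_i$, the inequality $x_k<x_j-2t$ implies $\theta_k<\theta_j$. In particular $\theta_{a(j)}\le\theta_j$. We also have
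$$i,j\notin S\ \text{ and }\ x_j>x_i+2t\quad\Longrightarrow\quad j\succ i\text{ in }\sigma'.\tag{8}$$
Indeed $x_{a(i)}\le x_i<x_j-2t$, so $a(i)$ is a candidate for $a(j)$. Thus either $a(j)$ is above $a(i)$ in $\sigma$, or the anchors coincide and the tie goes to $j$.

(i) Let $j$ be above $i\notin S$ in $\sigma'$. If $j\in S$, the insertion rule gives $x_i<x_j-2t$, so $\theta_i<\theta_j$. If $j\notin S$, then in $\sigma$ the item $a(j)$ is at or above $a(i)$, which is at or above $i$. Hence $\theta_j\ge\theta_{a(j)}\ge\theta_i-d_i(\sigma)$.

(ii) Let $k$ be above $i\in S$ in $\sigma'$. A larger estimate never leads to a later insertion point, so $S$ appears in decreasing order of $x$. Thus $x_k\ge x_i$ if $k\in S$. If $k\notin S$, then $k$ is at or above some $j\notin S$ with $x_j\ge x_i-2t$, and (8) gives $x_k\ge x_j-2t\ge x_i-4t$. In both cases $v_i-v_k\le6t$, so $\theta_i-\theta_k\le6t$ by (7).

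(iii) Here $x_j\ge x_i-2t$, so $i$ is inserted after $j$.

(iv) By (7), $x_j>x_i+2t$. Apply (8). ∎

**Proof of Theorem 7.**

*Correctness.* Estimate is called with probability at most $n\alpha$. So it is called and fails with probability at most $n\alpha\eta=\delta/2$. The ranker $\mathcal A$ fails with probability at most $\delta/2$. Suppose that neither failure occurs. If the algorithm returns $\sigma$, or if $S=\emptyset$, the error is below $\epsilon/2$, using Lemma 13(i) in the latter case. Otherwise $S\subseteq R$, and Lemma 13(i) and (ii) give
$$N(d(\sigma'))\le N(d(\sigma))+6tN(R)<\epsilon .$$

*Impartiality.* Let $\theta_j\ge\theta_i+b$, and note that $\eta\le1/2$.

- In Step 2 we have $b>4t$. Lemma 13(iv) gives $\Pr[j\succ i]\ge\alpha(1-\eta)\ge\beta$.
- In Step 3 with $\alpha<1$, we have $i\in S$ and $j\notin S$ with probability at least $\alpha/4=2\beta$. Given $R$ and $S$, Estimate succeeds with probability at least $1/2$. Lemma 13(iii) gives $\Pr[j\succ i]\ge\beta$.
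- In Step 3 with $\alpha=1$, the output sorts all items by $x$, breaking ties uniformly. Given the pivot, $x_i$ and $x_j$ are independent scaled binomials with the same number of trials, and $x_j$ stochastically dominates $x_i$. So $\Pr[j\succ i]\ge1/2$.

*Sample complexity.* We have $\ln(n/\eta)\le\ln(16n^2\beta/\delta)\le2\ln(n\beta/\delta)$. In Step 2 the expected additional cost is $O(\alpha nb^{-2}\ln(n/\eta))=O(V)$. In Step 3 it is
$$O\Big(n\Big(\Pr[R\ne\emptyset]+\frac{\Psi(\alpha)}{\epsilon^2}\Big)\ln\frac{n\beta}\delta\Big).$$
Either alternative in (1) gives $\Pr[R\ne\emptyset]\le\Psi(\alpha)/\epsilon^2$. Since $\beta\le\alpha\le8\beta$, Lemma 4 gives $\Psi(\alpha)\le576\,\Psi(\beta)$. So this cost is also $O(V)$. ∎

### B.3 Consequences

**Proof of Corollary 8.** Theorem 6 and Lemma 4 give the lower bound. For the upper bound, sort the items by Estimate$(t,\delta)$ with $t=\epsilon/(12N([n]))$, breaking ties uniformly. This is Repair with $S=[n]$, which does not use $\sigma$. The proof of Theorem 7 shows that the result is PACF and $(1/2,0)$-impartial. By (1) we have $t\le1$, so the cost is $O(B)$. ∎

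**Proof of Corollary 9.** Let $Z=\sum_hn_hA_h^2\epsilon^{-2}\ln(n_h/\delta)$. Halving $\epsilon$ and $\delta$ changes $Z$ by a constant factor. By Theorems 6 and 7 and Proposition 5(d), it therefore suffices to show that $T_0(\epsilon,\delta)\asymp_\gamma Z$.

For the upper bound we sort by lower confidence bounds. Apply Lemma 12 with $\eta=\delta$. For $i\in G_h$, use accuracy $t_i=\epsilon/(3\gamma A_h)$ and failure probability $\eta_i=\delta/(2\gamma n_h)$. Sort by decreasing $x_i-t_i$. With probability at least $1-\delta$, (7) holds and every $j\succ i$ has
$$v_j\ge x_j-t_j\ge x_i-t_i\ge v_i-2t_i.$$
Then $d_i\le2t_i$ for all $i$, and $N(d)\le2\epsilon/3$ by the triangle inequality. The estimates cost $O_\gamma(Z)$. So does the pivot, because $A_h\ge2\epsilon$ and some $n_h$ is at least $n/\gamma$.

For the lower bound, fix $h$. A PACF ranker for $[n]$ yields one for $G_h$ alone, with norm $w_h^{1/q}\|\cdot\|_p$ and no larger sample complexity. To obtain it, simulate every item outside $G_h$ by a copy of one fixed member of $G_h$. Use fair coins for comparisons among that member and its copies, and delete the copies from the output. Deletion cannot increase any error.

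Run this ranker on a uniformly shuffled input. Two items with equal scores are then ordered each way with probability $1/2$. Apply Lemma 11 to these $n_h$ items, with $U=W=G_h$, $b=0$ and $\beta=1/2$. With Lemma 4, it gives $T_0=\Omega(n_hA_h^2\epsilon^{-2}\ln(n_h/\delta))$. Now take the maximum over $h$. ∎

**Proof of Corollary 10.** Let $\mu$ be the score distribution of Appendix B.1 for $W=G_2$. It does not depend on $\beta$. Let $\beta^*$ be the probability to be bounded, and put $\beta=\min\{\beta^*,1/2\}\ge\beta^*/2$. If $\beta\le100\sqrt\delta$, we are done. Otherwise $\beta\ge100\delta$ and $\ln(n\beta/\delta)\ge\frac12\ln(n/\delta)$.

Shuffle the input uniformly within each group. This preserves the PACF guarantee and the bound $B/s$. It also makes $\Pr[j\succ i\mid j\text{ high},\,i\text{ middle}]=\beta^*$ for every $j\in G_1$ and $i\in G_2$. Lemma 11 with $U=G_1$, together with $N([n])\le2A_2$, gives $\kappa_{G_2}=O(A_2^2/(\epsilon^2s))$.

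As in the proof of Proposition 5(d), $\Psi_{G_2}(\beta)\ge\beta^{\max\{1,2/p\}}A_2^2$. Hence
$$\min\Big\{\beta^{\max\{1,2/p\}},\ \frac{\beta\epsilon^2}{b^2A_2^2}\Big\}=O(1/s),$$
which gives the stated bound. ∎
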